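# How Much Class Imbalance Can Cost-Sensitive Self-Training Correct? Tight Long-Run Bounds in a Gaussian Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-Sensitive Self-Training (CSST) optimizes metrics such as worst-case recall by retraining a model on its own pseudo labels, under a gain matrix that is retuned every round. Its known guarantee concerns a different, one-shot objective. We determine the limits of the retraining recursion itself, at population level with unrestricted models, for two Gaussian classes, augmentation noise of variance $\sigma^2$, and diagonal gain matrices.

Suppose the data consist of two identical domains that augmentation does not mix, and the pseudo labeler's thresholds on them differ slightly. Let the optimal worst-class error $\varepsilon_*$ tend to zero, with imbalance ratio $\rho=\varepsilon_*^{-k+o(1)}$, $0<k<4$. For fixed $\sigma$ and a finite labeled set, we find the exact exponent of the best long-run error over **all** sequences of gain matrices. It is optimal if and only if $k\le\sigma^2/(1+\sigma^2)$. A polynomial loss above this threshold persists with unlimited, equally augmented labeled data, although dropping the consistency loss would then be optimal. For the multiplier update that CSST actually uses, the lower bound holds on a single domain, for almost every initialization. We also find the sharp constant in a regime of weak augmentation and milder imbalance.

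## 1 Introduction

Self-training fits a classifier to its own confident predictions on augmented unlabeled data, as in FixMatch [15]. On long-tailed data one often cares about a non-decomposable metric, such as the smallest recall of any class. In supervised learning, such metrics are optimized by alternating between cost-sensitive training and an update of the gain matrix [12].

Rangwani et al. [14] brought this scheme to self-training under the name CSST. They prove that minimizing a weighted 0-1 objective once improves a pseudo labeler, provided the data satisfy an expansion property. The classes may overlap, and Gaussian mixtures are their main example. Their algorithm, however, is iterative: the gain-adjusted model of one round supplies the pseudo labels of the next. Only an approximate argument connects the two. This raises a question: *how close to the optimal worst-case recall can the iteration stay, if its gain matrices are chosen as well as possible?*

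We answer it for two Gaussian classes, with each round solved exactly at population level. Under imbalance, the optimal boundary lies on the flank of the head class, away from the valley of the unlabeled density. Retraining magnifies displacements of a boundary placed there. A gain matrix can move the whole boundary, but it cannot correct a misalignment between two parts of it.

In summary, within this model: **a)** on two domains, we find the best long-run error exponent of any sequence of diagonal gain matrices, and show that unlimited labels do not remove the loss (Sec. 3.2); **b)** for weak augmentation and milder imbalance, we show that the improvement over the cost-insensitive Bayes rule is capped at a factor of about $\sqrt{8\ln(1/\varepsilon_*)}$, whereas supervised cost-sensitive learning gains $\sqrt\rho$ (Sec. 3.3); **c)** we show that the multiplier update of [14] fails already on one domain (Sec. 4). All proofs are in the Appendix.

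## 2 Preliminaries

### 2.1 Data and Metric

Class 1 (head) has law $\mathcal N(-\mu,1)$ and class 2 (tail) has law $\mathcal N(\mu,1)$. The priors satisfy $\rho=\pi_1/\pi_2\ge1$. The augmentation $\mathcal A(x)$ adds independent $\mathcal N(0,\sigma^2)$ noise. We call this the **one-domain model**. It also describes isotropic Gaussians in $\mathbb R^d$ with isotropic noise, when the pseudo labeler uses only the direction between the means.

In the **two-domain model** an instance is $(x,u)$, where $u\in\{1,2\}$ is uniform and independent of $(x,y)$. Augmentation leaves $u$ unchanged.

Write $\phi,\Phi$ for the standard normal density and distribution function. The worst-class error is
$$\mathcal E(F)=1-\min_i\mathrm{rec}_i[F].$$
Its minimum is $\varepsilon_*=\Phi(-\mu)$, attained by the threshold $0$. The cost-insensitive Bayes rule has threshold $x_0=\ln\rho/(2\mu)$.

### 2.2 The CSST Recursion

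For worst-case recall the gain matrix $\mathbf G$ is diagonal with positive diagonal entries. The KL-threshold of CSST then reduces to a confidence threshold [14]: a pseudo label $\hat y$ is accepted when the current log-odds have absolute value at least $\kappa\ge0$. Confidence $0.95$ corresponds to $\kappa=\ln19$.

Each round freezes the pseudo labels and minimizes, over all measurable $p$,
$$\theta\,\mathbb E\big[-G_{yy}\log p(\mathcal A(x))_y\big]+\mathbb E\big[-\mathbb 1(\text{accepted})\,G_{\hat y\hat y}\log p(\mathcal A(x))_{\hat y}\big].\tag{1}$$
The case $\theta=0$ represents a finite labeled set, which affects an unrestricted model only on a null set. The case $\theta>0$ grants unlimited labeled data, augmented by the same noise.

Put $v=\ln(G_{22}/G_{11})$. Pointwise minimization gives the new log-odds $v+L(z)$, where
$$L=\ln\frac{N_2}{N_1},\qquad N_j(z)=\theta\Pr(y=j\mid\mathcal A(x)=z)+\Pr(\text{accepted},\ \hat y=j\mid\mathcal A(x)=z).$$
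The logit-adjusted form of (1) has the same minimizer.

A **schedule** is any real sequence $v_1,v_2,\dots$, and it produces classifiers $F_1,F_2,\dots$. It may depend on the distribution and on the pseudo labeler, so it covers every rule for tuning such gain matrices. Let $\bar F_T$ be the uniform random mixture of $F_1,\dots,F_T$, and define
$$\mathrm{OPT}=\inf_{\text{schedules}}\limsup_{t\to\infty}\mathcal E(F_t),\qquad \mathrm{OPT}_{\rm avg}=\inf_{\text{schedules}}\liminf_{T\to\infty}\mathcal E(\bar F_T).$$
Then $\varepsilon_*\le\mathrm{OPT}_{\rm avg}\le\mathrm{OPT}$.

## 3 Limits of CSST for Worst-Case Recall

This section concerns the two-domain model.

**Assumption 1.** The initial pseudo labeler accepts every point and predicts the tail class on domain $u$ when $x>c_0(u)$, where $0\le c_0(1)<c_0(2)\le c_0(1)+\sigma$.

The lower bounds use only $c_0(1)\ne c_0(2)$. In particular, the pseudo labeler may be arbitrarily close to optimal.

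### 3.1 Amplification of Boundary Displacements

Put $q=\sigma^2/(1+\sigma^2)$ and $s=\sqrt q$. Given $\mathcal A(x)=z$, the class probabilities $\alpha_1,\alpha_2$ and the density of $x$ are determined by
$$\frac{\alpha_2}{\alpha_1}=\frac{e^{2\mu(1-q)z}}\rho,\qquad f(x|z)=\frac{\alpha_1\phi(\zeta_1)+\alpha_2\phi(\zeta_2)}s,$$
where $\zeta_1=(x-(1-q)z+q\mu)/s$ and $\zeta_2=\zeta_1-2s\mu$. Define
$$H(x,z)=\frac{2\mu\,\alpha_1\alpha_2\,\big(\theta+\Phi(\zeta_1)-\Phi(\zeta_2)\big)}{f(x|z)}>0.$$

**Lemma 1.** Suppose the accepted pseudo labels are head on $x\le a$ and tail on $x\ge b$. Then $L(z)=\ell$ has a unique solution $z=Z_\ell(a,b)$. It is real-analytic in $(\ell,a,b)$ and strictly increasing in $a$ and $b$. The amplification factor $\Lambda=(\partial_a+\partial_b)Z_\ell$ lies between
$$\frac{1+\sigma^2}{1+H(a,z)}\quad\text{and}\quad\frac{1+\sigma^2}{1+H(b,z)}.$$

On each domain, the state therefore consists of a decision threshold $c_t$ and acceptance thresholds $a_t\le c_t\le b_t$. With $v=v_{t+1}$,
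$$(a_{t+1},c_{t+1},b_{t+1})=\big(Z_{-\kappa-v},\,Z_{-v},\,Z_{\kappa-v}\big)(a_t,b_t).\tag{2}$$
Displacements grow where $H<\sigma^2$ and shrink where $H>\sigma^2$. Without confidence thresholding, this gives an exact criterion.

**Proposition 2.** Let $\kappa=0$, suppose Assumption 1 holds, and put
$$H_*=\frac{2s\mu\,\pi_1\pi_2\,(\theta+2\Phi(s\mu)-1)}{\phi(s\mu)}.$$
If $H_*<\sigma^2$, no schedule achieves $\mathcal E(F_t)\to\varepsilon_*$. If $H_*>\sigma^2$ and $c_0(2)-c_0(1)$ is small enough, some schedule does.

For example, take $\mu=2.33$, so that $\varepsilon_*\approx1\%$, and $\sigma=1/2$. The critical imbalance ratio is about $23$ for $\theta=0$ and about $59$ for $\theta=1$.

### 3.2 The Optimal Error Exponent

The function $\psi(\nu)=4\nu+q(1-\nu)^2$ increases from $q$ to $4$ on $[0,1]$. For $0<k<4$, let $\nu_*=0$ if $k\le q$, and otherwise let $\nu_*\in(0,1)$ solve $\psi(\nu_*)=k$.

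**Theorem 3.** Fix $\sigma>0$, $\kappa,\theta\ge0$ and $k\in(0,4)$. Let $\mu\to\infty$ with $\rho=e^{k\mu^2/2}=\varepsilon_*^{-k+o(1)}$, under Assumption 1.

(a) If $\theta=0$, then $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm avg}$ both equal $\varepsilon_*^{(1-\nu_*)^2+o(1)}$.

(b) If $\theta>0$, then $\mathrm{OPT}\ge\varepsilon_*^{(1-\min\{\nu_*,\,q/2\})^2+o(1)}$, with equality when $\nu_*<q/2$.

**Remark.** For $k>q$ the loss is polynomial in $1/\varepsilon_*$, and the iteration is its cause. If $\theta>0$ and the second term of (1) is deleted, the choice $v=\ln\rho$ gives the optimal classifier in one round. Moreover, for a suitable pseudo labeler satisfying Assumption 1, the assumptions of [14, Theorem 5] hold and their one-shot objective has error $\varepsilon_*^{1-o(1)}$ (Appendix D). That guarantee therefore cannot be extended to the long-run behavior of the recursion, however the diagonal gains are tuned.

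### 3.3 Weak Augmentation

When $\sigma$ is small, the critical imbalance ratio is only logarithmic in $1/\varepsilon_*$.

**Theorem 4.** Let $\theta=0$ and fix $\kappa\ge0$. Let $\mu\to\infty$ with $\sigma\mu\to0$ and $\ln\rho=o(\mu)$. Under Assumption 1,
$$\mathrm{OPT}=(1+o(1))\max\Big\{1,\frac{\sqrt\rho}{2\mu}\Big\}\,\varepsilon_*,\qquad \mathrm{OPT}_{\rm avg}=\Theta\Big(\max\Big\{1,\frac{\sqrt\rho}{\mu^2}\Big\}\,\varepsilon_*\Big).$$

**Remark.** Here the cost-insensitive Bayes rule has worst-class error $(1+o(1))\sqrt\rho\,\varepsilon_*$. Supervised cost-sensitive learning removes the whole factor $\sqrt\rho$. The iterates of CSST can sustain an improvement of at most $2\mu\sim\sqrt{8\ln(1/\varepsilon_*)}$. Averaging them raises this cap to $\Theta(\ln(1/\varepsilon_*))$.

## 4 The Multiplier Update Used in Practice

**One domain suffices.** Algorithm 1 of [14] sets $G_{ii}=\lambda_i/\pi_i$ and multiplies $\lambda_i$ by $e^{-\omega\,\mathrm{rec}_i[F_t]}$ each round. In the one-domain model, with exact recalls, this is
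$$v_{t+1}=v_t+\omega D(c_t),\qquad D(c)=\Phi(c-\mu)-\Phi(-c-\mu).\tag{3}$$
An initialization is a triple $(a_0,b_0,v_1)$ with $a_0<b_0$ if $\kappa>0$, and a pair $(c_0,v_1)$ with $a_0=b_0=c_0$ if $\kappa=0$.

**Theorem 5.** Fix $\sigma,\omega>0$, $\kappa,\theta\ge0$, $k\in(q,4)$ and $0<\nu<\nu_*$. If $\theta>0$, assume also $\nu<q/2$. Let $\rho=e^{k\mu^2/2}$. For all large $\mu$ and Lebesgue-almost every initialization, the one-domain recursion (2)–(3) satisfies
$$\mathcal E(F_t)\ge\Phi(-(1-\nu)\mu)=\varepsilon_*^{(1-\nu)^2+o(1)}\quad\text{for infinitely many }t.$$

With the supervised loss alone, the same update reads $c_{t+1}=c_t-\omega D(c_t)/(2\mu(1-q))$. Since $D$ is odd and $0<D'<1$, this converges to the optimum whenever $\omega\le2\mu(1-q)$.

**Avoiding the loss.** The obstruction comes from feeding the gain-adjusted predictions back as pseudo labels. It disappears if the reported classifier has its own offset, as in post-hoc logit adjustment [10].

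**Proposition 6.** Take the schedules that prove the upper bounds on $\mathrm{OPT}$ in Theorems 3 and 4. There are constants $o_t$, shared by both domains, such that adding $o_t$ to the log-odds of $F_t$ at prediction time only gives worst-class error tending to $\varepsilon_*$.

## 5 Related Work

**Expansion.** Wei et al. [17] analyzed self-training through expansion, and [14] extended their theorem to weighted errors. Cai et al. [3] and Lang et al. [8] give further guarantees of this kind. These results bound the error of classifiers that fit pseudo labels and are consistent. They do not address a recursion with changing gains.

**Self-training on mixtures.** Oymak and Gulcu [13] and Frei et al. [6] prove positive results for linear models on balanced mixtures. The closest work is by Takahashi [16]. He uses the replica method to predict that imbalance harms iterated self-training of linear classifiers, through a mismatch between the bias and the weight norm. Cheng et al. [5] study how gradient steps accumulate class bias, and Liang and Li [9] describe failures of confidence thresholding under fairness constraints. We know of no earlier lower bound that holds for every gain schedule.

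**Ideas used here.** It is classical that semi-supervised methods favor low-density boundaries [4]. Recursion (2) is a weighted form of the threshold dynamics of Merriman, Bence and Osher [11]. Our arguments are nonlinear versions of two elementary facts of control theory (see [1] for background). One input cannot control the difference between two identical linear systems, and integral feedback alone cannot stabilize an unstable first-order system. The remedy in Proposition 6 follows [7, 10].

## 6 Conclusion

In a two-domain Gaussian population model, we found how much imbalance the CSST recursion can correct with diagonal gains, and its best long-run error beyond that point. The limit comes from an instability of pseudo-label feedback, which neither better multipliers nor unlimited labels remove. Extending the analysis to non-diagonal gains and more classes remains open.

## Appendix

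## A Limitations

Our results concern exact population minimization with hard pseudo labels, two classes, diagonal gains and a fixed confidence threshold. We make no claim about SGD on a neural network. The lower bounds apply to sustained or averaged performance. They do not exclude a good individual round, since the offset of Proposition 6 could be used as one final gain. For $\theta>0$ and $\nu_*\ge q/2$ we prove only a lower bound.

## B Proofs of the Main Results Assuming the Lemmas

The following lemmas, and Lemma 1, are proved in Appendix C.

**Lemma 7.** Let $a\le b$.

(i) If $\theta=0$, then $\partial_zL\ge(1-q)/s$ everywhere.

(ii) If $\mu\theta\ge1+\theta$, then $\partial_zL\ge1-q$ wherever $\alpha_1\ge1/2$ and $\zeta_1(b,z)\ge1$.

Put $h=\kappa s/(1-q)$ if $\theta=0$, and $h=\kappa/(1-q)$ otherwise. For $\theta=0$, part (i) shows that $a_t$ and $b_t$ are always within $h$ of $c_t$.

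**Lemma 8.** (i) Suppose either that $\theta=0$ and $x,z\le c$, or that $|x|,|z|\le c\le q\mu/2$. Then
$$H(x,z)\le(4q\mu^2+6\theta s\mu)\,\rho^{-1}\exp\big(2\mu c+q(\mu-c)^2/2\big).$$
(ii) If $\theta=0$, then $H\le4q\mu^2e^{q\mu^2/2}$ everywhere.

**Lemma 9.** Let $\theta=0$, suppose Assumption 1 holds, and put
$$g(c)=\frac{\ln\big(1+\sup_{x,z\le c+h}H(x,z)\big)}{\ln(1+\sigma^2)}.$$
If $Q\ge1$ and $g(c)\le\frac12+Q\,\Phi(c-\mu)$ for all $c\ge0$, then $\mathrm{OPT}_{\rm avg}\ge1/(16Q)$.

### B.1 Comparing the Two Domains

The head and tail errors of $F_t$ are the averages over $u$ of $\Phi(-c_t(u)-\mu)$ and $\Phi(c_t(u)-\mu)$. With $M_t=\max_u|c_t(u)|$, this gives
$$\tfrac12\Phi(M_t-\mu)\le\mathcal E(F_t)\le\Phi(M_t-\mu).\tag{4}$$

Let $\delta_t$ and $\Delta_t$ be the smallest and largest of the three gaps
$$a_t(2)-a_t(1),\qquad c_t(2)-c_t(1),\qquad b_t(2)-b_t(1).$$
Strict monotonicity of $Z_\ell$ gives $\delta_t>0$ for all $t$, under every schedule. Comparing each domain with a translate of the other gives
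$$\delta_{t+1}\ge\min_\ell\int_0^{\delta_t}\Lambda_\ell\big(a_t(1)+r,\,b_t(1)+r\big)\,dr,\tag{5}$$
$$\Delta_{t+1}\le\max_\ell\int_0^{\Delta_t}\Lambda_\ell\big(a_t(2)-r,\,b_t(2)-r\big)\,dr,\tag{6}$$
where $\ell$ ranges over the three levels in (2).

In (5), the translated thresholds and their images under $Z_\ell$ lie between those of the two domains. In (6), the bound $\Lambda\le1+\sigma^2$ puts them within $(1+\sigma^2)\Delta_t$ of those of domain 2. It also gives $\Delta_{t+1}\le(1+\sigma^2)\Delta_t$.

Any prescribed value of $c_{t+1}(2)$ is produced by a suitable $v_{t+1}$. We specify schedules in this way.

**Proof of Proposition 2.** We have $H(0,0)=H_*$. The sum of the two class errors of a threshold has its unique minimum at $0$ and tends to $1$ at $\pm\infty$. Hence $\mathcal E(F_t)\to\varepsilon_*$ forces $M_t\to0$. If $H_*<\sigma^2$, then (5) and continuity make $\delta_t$ eventually grow geometrically, a contradiction.

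If $H_*>\sigma^2$, prescribe $c_t(2)=0$ for $t\ge1$. For small $\Delta_0$, (6) gives $\Delta_t\to0$. ∎

### B.2 Proof of Theorem 3

**Lower bound.** There is nothing to prove if $\nu_*=0$. Otherwise fix $0<\nu<\nu'<\nu_*$, with $\nu'<q/2$ if $\theta>0$, and put $J=[-\nu'\mu,\nu'\mu]$. Lemma 8(i) gives
$$\sup_{J\times J}H=O\big(\mu^2e^{(\psi(\nu')-k)\mu^2/2}\big)\to0.$$
Hence, for large $\mu$,
$$\Lambda\ge1+\tfrac34\sigma^2\quad\text{whenever }a,b,z\in J.\tag{7}$$
We also have
$$\partial_zL\ge1-q\quad\text{whenever }a\le b,\ \ b\ge-\nu'\mu,\ \ z\le\nu'\mu.\tag{8}$$
For $\theta=0$ this is Lemma 7(i). For $\theta>0$ it is Lemma 7(ii), because $\zeta_1(b,z)\ge(q-2\nu')\mu/s\ge1$, and $4\nu'<k$ gives $\alpha_1\ge1/2$.

Suppose $M_t\le\nu\mu$ for all $t\ge t_0$. Since $b_t\ge c_t\ge-\nu\mu$, (8) shows that $a_{t+1}$ and $b_{t+1}$ are within $h$ of $c_{t+1}$. So all thresholds lie in $J$ for $t>t_0$. By (5) and (7), $\delta_{t+1}\ge(1+\frac34\sigma^2)\delta_t$. This contradicts $0<\delta_t\le2\mu$.

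Thus $M_t>\nu\mu$ infinitely often, and (4) gives
$$\mathrm{OPT}\ge\tfrac12\Phi(-(1-\nu)\mu)=\varepsilon_*^{(1-\nu)^2+o(1)}.$$

For $\theta=0$, Lemma 8 shows that $g(c)\le1/2$ for $c\le\nu\mu$, and that $g=O(\mu^2)$ everywhere. Lemma 9, with $Q=O(\mu^2)/\Phi(-(1-\nu)\mu)$, gives the same exponent for $\mathrm{OPT}_{\rm avg}$. Now let $\nu$ increase to its upper limit.

**Upper bound.** We have $\psi(\nu)=4(1-q)\nu+q(1+\nu)^2$, so $k>4(1-q)\nu_*$. Choose $\nu\in(\nu_*,1)$ close enough to $\nu_*$ that
$$4(1-q)\nu<k<\psi(\nu),$$
and $\nu<q/2$ if $\theta>0$. Prescribe $c_t(2)=\nu\mu$ for $t\ge1$.

Uniformly for $x,z=\nu\mu+O(1)$, we have
$$\zeta_1=s(1+\nu)\mu+O(1),\qquad \zeta_2=-s(1-\nu)\mu+O(1),\qquad \alpha_2=e^{(4(1-q)\nu-k)\mu^2/2+O(\mu)}.$$
Thus $\alpha_1\to1$ and $\Phi(\zeta_1)-\Phi(\zeta_2)\to1$. For large $\mu$,
$$\frac1H\le\frac{\phi(\zeta_1)}{\alpha_2}+\frac{\phi(\zeta_2)}{\alpha_1}=e^{(k-\psi(\nu))\mu^2/2+O(\mu)}+o(1)\to0.\tag{9}$$

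Since $b_t(2)\ge0$ for all $t$, Lemma 7 applies on domain 2 for $z\le\nu\mu+h$. So $a_t(2)$ and $b_t(2)$ are within $h$ of $\nu\mu$ for $t\ge1$. Also $\Delta_1\le\sigma(1+\sigma^2)$. By (6), (9) and induction, $\Delta_{t+1}\le\Delta_t/2$ for $t\ge1$.

Hence $\mathcal E(F_t)\to\Phi(-(1-\nu)\mu)$. Let $\nu$ decrease to $\nu_*$. ∎

### B.3 Proof of Theorem 4

Here $q\sim\sigma^2$, $h=O(\sigma)=o(1/\mu)$ and $x_0=o(1)$. Mills' ratio gives
$$\Phi(c-\mu)=(1+o(1))\,\varepsilon_*e^{\mu c-c^2/2}\quad\text{uniformly for }|c|\le1.\tag{10}$$
Fix $\eta\in(0,1)$. It is sent to $0$ at the end.

**Lower bound on OPT.** Put $R=(1-\eta)\sqrt\rho/(2\mu)$. Since $\mathrm{OPT}\ge\varepsilon_*$, we may assume $R\ge1$. Suppose $\mathcal E(F_t)\le R\varepsilon_*$ for all large $t$. The estimates below are uniform in such $t$.

By (4) and (10), $M_t=o(1)$ and $e^{\mu M_t}\le3R$. Lemma 8(i) then gives $H=O(\sigma^2)$ at all points entering (5). Hence $\delta_{t+1}\ge\delta_t-o(1/\mu)$.

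Define $c$ by $e^{\mu c}=2R/(1+e^{\mu\delta_t})$, so that $c=o(1)$. The bound on the tail error reads
$$e^{\mu c_t(1)}+e^{\mu c_t(2)}\le(2+o(1))R.$$
Applied at times $t$ and $t+1$, it shows that $c_t(1)$ and $c_{t+1}(1)$ are at most $c+o(1/\mu)$.

Since $\Lambda\le1+\sigma^2$, the thresholds translated by $r$ in (5), and their images, are at most $c+r+o(1/\mu)$. At these points Lemma 8(i) gives
$$H\le(1+o(1))\,(1-\eta)^2\sigma^2\cdot\frac{4e^{2\mu r}}{(1+e^{\mu\delta_t})^2}.$$
The average of the last factor over $r\in[0,\delta_t]$ is $\tanh(\mu\delta_t/2)/(\mu\delta_t/2)\le1$. Using $1/(1+H)\ge1-H$ in (5), we obtain
$$\frac{\delta_{t+1}}{\delta_t}\ge(1+\sigma^2)\big(1-(1+o(1))(1-\eta)^2\sigma^2\big)\ge1+\tfrac12\eta\sigma^2$$
for large $\mu$. This contradicts the boundedness of $\delta_t$. Hence $\mathrm{OPT}\ge R\varepsilon_*$.

**Upper bound on OPT.** Let $|c|\le1$ and $x,z=c+O(\sigma)$. Then $\zeta_1=O(1)$ and $\zeta_1-\zeta_2=2s\mu\to0$, so $\Phi(\zeta_1)-\Phi(\zeta_2)\sim2q\mu f(x|z)$. Consequently
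$$H(x,z)=(1+o(1))\,4\sigma^2\mu^2\frac{W}{(1+W)^2},\qquad W=e^{2\mu c}/\rho.\tag{11}$$

Prescribe $c_t(2)=c$ for $t\ge1$, where $e^{\mu c}=\max\{1,(1+\eta)\sqrt\rho/(2\mu)\}$. Then $(1+\eta)^2/(4\mu^2)\le W\le1$, so (11) gives $H\ge(1+\eta)\sigma^2$ for large $\mu$. Since $\Delta_1\le2\sigma$, (6) shows that $\Delta_t\to0$ geometrically. Thus $\mathcal E(F_t)\to\Phi(c-\mu)$, which is $(1+o(1))e^{\mu c}\varepsilon_*$.

**Lower bound on the average.** For $0\le c\le x_0$, Lemma 8(i) gives
$$g(c)=O(\mu^2e^{2\mu c}/\rho)=O(\mu^2e^{\mu c}/\sqrt\rho).$$
For $c>x_0$, Lemma 8(ii) gives $g(c)=O(\mu^2)$, while $\Phi(c-\mu)\ge(1-o(1))\sqrt\rho\,\varepsilon_*$. By (10), Lemma 9 applies with $Q=O(\mu^2/(\sqrt\rho\,\varepsilon_*))$.

**Upper bound on the average.** Let $n=\lfloor\mu^2/4\rfloor$. Prescribe $c_t(2)$ periodically, equal to $x_0$ for two rounds and then to $0$ for $n$ rounds. While $\Delta_t\le2\sigma$, the step from $x_0$ to $x_0$ has $H\ge\sigma^2\mu^2/2$ by (11). Each period therefore multiplies $\Delta_t$ by at most
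$$\frac{(1+\sigma^2)^{n+2}}{1+\sigma^2\mu^2/2}<1.$$
Within a period, $\Delta_t$ grows by a factor of at most $1+o(1)$. So $\Delta_t\le2\sigma$ throughout and $\Delta_t\to0$. The limiting error of $\bar F_T$ is at most $\varepsilon_*+O(\sqrt\rho\,\varepsilon_*/\mu^2)$. ∎

### B.4 Proof of Theorem 5

Choose $\nu'$ and $J$ as in B.2, so that (7) and (8) hold. The state $(a_t,b_t,v_{t+1})$ evolves under the map
$$\mathcal T(a,b,v)=\big(Z_{-\kappa-v},\ Z_{\kappa-v},\ v+\omega D(Z_{-v})\big).$$
The formulas in the proof of Lemma 1 define $\mathcal T$ as a real-analytic map on all of $\mathbb R^3$. For $\kappa=0$ we restrict it to the plane $a=b$.

Let $\Omega$ be the closed set of states with $a\le b$ whose entire forward orbit satisfies $|a_t|,|b_t|\le\nu\mu+h$. By (8), an orbit with $|c_t|\le\nu\mu$ for all large $t$ eventually enters $\Omega$. Since $\mathcal E(F_t)=\Phi(|c_t|-\mu)$, it suffices to show that $\Omega$ is null and that preimages of null sets under $\mathcal T$ are null.

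**Step 1: nearby levels have comparable derivatives.** Put $A=-\partial_aL$ and $B=-\partial_bL$. By (12) below, $A$, $B$ and $\partial_zL$ are built by sums, products and quotients from the positive functions
$$\alpha_i,\qquad\phi(\zeta_i),\qquad\Phi(\pm\zeta_i),\qquad\Phi(\zeta_1)-\Phi(\zeta_2).$$
For arguments in $J$, each of these has logarithmic $z$-derivative $O(\mu)$. Moving $z$ by at most $2h$ within $J$ therefore changes $A$, $B$ and $\partial_zL$ by factors $e^{O(\mu)}$. In contrast, $0<D'\le e^{-(1-\nu')^2\mu^2/2}$ on $J$.

**Step 2: $\Omega$ is null.** Suppose two states of $\Omega$ differ by $(r,r,0)$ with $r>0$, and mark the orbit of the larger one by primes. Put
$$\delta_t=\min\{a'_t-a_t,\ b'_t-b_t\},\qquad d_t=v'_{t+1}-v_{t+1}.$$
We show by induction that $0\le d_t\le\delta_t/\mu$ and $\delta_{t+1}\ge(1+\sigma^2/2)\delta_t$. Initially $d_0=0$ and $\delta_0=r$.

For $j\in\{-\kappa,0,\kappa\}$, let $z_j$ and $z'_j$ be the points where the next log-odds of the two orbits equal $j$. Let $\tilde z_j=Z_{j-v_{t+1}}(a'_t,b'_t)$, which combines the primed thresholds with the unprimed gain. Since $d_t\le2$, (8) gives $\tilde z_j\in J$ and
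$$0\le\tilde z_j-z'_j\le(1+\sigma^2)\,\delta_t/\mu.$$
By (7) and the argument for (5), $\tilde z_j-z_j\ge(1+\frac34\sigma^2)\delta_t$. For large $\mu$ it follows that
$$z'_j-z_j\ge(1+\sigma^2/2)\,\delta_t\quad\text{and}\quad z'_j-z_j\ge\tfrac12(\tilde z_j-z_j).$$
The first inequality gives the growth of $\delta_t$.

Next, $\tilde z_j-z_j$ is the integral of $(A\,da+B\,db)/\partial_zL$ along the segment from $(a_t,b_t)$ to $(a'_t,b'_t)$. Both increments are positive. Along the segment, the three level points stay in $J$, and by (8) they are within $2h$ of each other. By Step 1, the three integrals agree up to factors $e^{O(\mu)}$. Hence $0<z'_0-z_0\le e^{O(\mu)}\delta_{t+1}$, and
$$0\le d_{t+1}\le\Big(\frac1{\mu(1+\sigma^2/2)}+\omega\,e^{-(1-\nu')^2\mu^2/2+O(\mu)}\Big)\delta_{t+1}\le\frac{\delta_{t+1}}\mu.$$

This completes the induction and contradicts the boundedness of $\delta_t$. So each line in direction $(1,1,0)$ meets $\Omega$ at most once. By Fubini's theorem, $\Omega$ is null.

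**Step 3: preimages of null sets are null.** It suffices to find one point where the Jacobian determinant of $\mathcal T$ is nonzero. By analyticity, $\mathcal T$ is then a local diffeomorphism outside a null set. For $\kappa=0$ the determinant is $\Lambda>0$.

For $\kappa>0$, take $a=b=0$ and choose $v$ with $Z_{-v}=0$. Let the subscripts $-,0,+$ denote values at the three level points, and put $\chi=\omega D'(0)/(\partial_zL)_0=O(e^{-\mu^2/2})$. After positive rescalings of rows and columns, the Jacobian matrix is
$$\begin{pmatrix}A_-/A_0&B_-/B_0&-1\\A_+/A_0&B_+/B_0&-1\\\chi&\chi&1-\chi\end{pmatrix}.$$
When $a=b$ we have $A/B=e^L$, so $A_+B_-=e^{2\kappa}A_-B_+$. By Step 1, the upper left $2\times2$ minor has absolute value at least $e^{-O(\mu)}$. The determinant differs from this minor by at most $\chi e^{O(\mu)}$, so it is nonzero for large $\mu$. ∎

### B.5 Proof of Proposition 6

Choose $o_t$ so that the reported threshold on domain 2 is $0$. The comparison behind (6) holds at every level $\ell$. The reported threshold on domain 1 is therefore within $(1+\sigma^2)\Delta_{t-1}$ of $0$, and $\Delta_t\to0$ for these schedules. ∎

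## C Proofs of the Lemmas

**Proof of Lemma 1.** We have
$$N_1=\theta\alpha_1+\sum_i\alpha_i\Phi(\zeta_i(a,z)),\qquad N_2=\theta\alpha_2+\sum_i\alpha_i\Phi(-\zeta_i(b,z)).$$
Use $\partial_z\alpha_2=-\partial_z\alpha_1=2\mu(1-q)\alpha_1\alpha_2$ and $\partial_z\zeta_i=-(1-q)/s$. These give
$$\partial_zN_2=(1-q)f(b|z)\big(1+H(b,z)\big),\qquad\partial_zN_1=-(1-q)f(a|z)\big(1+H(a,z)\big).$$
With $A=-\partial_aL$ and $B=-\partial_bL$, we obtain
$$A=\frac{f(a|z)}{N_1},\qquad B=\frac{f(b|z)}{N_2},\qquad\partial_zL=(1-q)\big[A(1+H(a,z))+B(1+H(b,z))\big].\tag{12}$$
Thus $\partial_zL>0$. Also $L\to\pm\infty$ as $z\to\pm\infty$. The analytic implicit function theorem gives $Z_\ell$, with $\partial_aZ_\ell=A/\partial_zL$ and $\partial_bZ_\ell=B/\partial_zL$. Since $1/(1-q)=1+\sigma^2$, the claim about $\Lambda$ follows. ∎

**Proof of Lemma 7.** (i) The density $f(x|z)$ is proportional to a fixed function of $x$ times $e^{xz/\sigma^2}$. Hence
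$$\sigma^2\,\partial_zL=\mathbb E[x\mid x\ge b,z]-\mathbb E[x\mid x\le a,z]\ge\mathbb E[x\mid x\ge b,z]-\mathbb E[x\mid x\le b,z].$$
The density is at most $m=1/(s\sqrt{2\pi})$. If one side of $b$ carries mass $p$, its conditional mean is at distance at least $p/(2m)$ from $b$. The right side is therefore at least $1/(2m)\ge s$. Finally, $s/\sigma^2=(1-q)/s$.

(ii) For $\zeta_1\ge1$ we have $\Phi(-\zeta_1)\le\phi(\zeta_1)$, so $N_2\le\alpha_1\phi(\zeta_1)+(1+\theta)\alpha_2$. On the other hand,
$$\partial_zN_2\ge(1-q)\big(\alpha_1\phi(\zeta_1)/s+\mu\theta\alpha_2\big).$$
Hence $\partial_zL\ge\partial_zN_2/N_2\ge1-q$. ∎

**Proof of Lemma 8.** (i) Write $H=H_0+H_\theta$, where $H_\theta$ is the term containing $\theta$. We use $f\ge\alpha_1\phi(\zeta_1)/s$, the bound $\alpha_2\le\alpha_2/\alpha_1$, and
$$\frac{\Phi(\zeta_1)-\Phi(\zeta_2)}{\phi(\zeta_1)}=s\int_0^{2\mu}e^{rs\zeta_1-qr^2/2}\,dr.$$
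Together they give
$$H_0\le\frac{2q\mu}\rho\int_0^{2\mu}\exp\Big(rx+(2\mu-r)(1-q)z+\frac{qr(2\mu-r)}2\Big)dr.$$
The exponent is nondecreasing in $x$ and $z$. At $x=z=c$, its maximum over real $r$ is
$$2\mu(1-q)c+q(c+\mu)^2/2=2\mu c+q(\mu-c)^2/2.$$
This bounds $H_0$. Similarly,
$$H_\theta\le2\sqrt{2\pi}\,\theta s\mu\,\rho^{-1}\exp\big(2\mu(1-q)z+\zeta_1^2/2\big).$$
For $|x|,|z|\le q\mu/2$ we have $0\le\zeta_1\le2s\mu$. On that square this exponent is also nondecreasing in $x$ and $z$, and at $x=z=c$ it takes the same value as above.

(ii) We have
$$H\le\frac{2s\mu\,(\Phi(\zeta_1)-\Phi(\zeta_2))}{\max_i\phi(\zeta_i)}.$$
The interval $[\zeta_2,\zeta_1]$ has length $2s\mu$. Either $\phi$ attains its maximum on it at an endpoint, or the interval contains $0$ and one endpoint is within $s\mu$ of $0$. In both cases $\phi\le e^{q\mu^2/2}\max_i\phi(\zeta_i)$ on the interval. ∎

**Proof of Lemma 9.** Fix a schedule and put $e_t=\Phi(M_t-\mu)$. By (5) and Lemma 1,
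$$\frac{\ln(\delta_{t+1}/\delta_t)}{\ln(1+\sigma^2)}\ge1-g(\max\{M_t,M_{t+1}\})\ge\tfrac12-Q(e_t+e_{t+1}).$$
Given $T$, let $T'\le T$ be the last index with $M_{T'}\le\mu$, or $0$ if there is none. Then $\delta_{T'}\le\max\{2\mu,\delta_0\}$. Summing over $t<T'$ gives
$$\sum_{t\le T'}e_t\ge\frac{T'}{4Q}-C,$$
with $C$ independent of $T$. For $T'<t\le T$ we have $e_t\ge1/2$. Hence $\sum_{t\le T}e_t\ge T/(4Q)-C$.

The two class errors of $F_t$ sum to at least $e_t/2$. Therefore $\mathcal E(\bar F_T)\ge\frac1{4T}\sum_{t=1}^Te_t$, and the claim follows. ∎

## D The Example Satisfies the Assumptions of [14]

Take $w=\mathrm{diag}(\frac12,\frac12)$, so that $\mathrm{Err}_w$ is the balanced error and $\mathcal P_w$ is the equal mixture of the class laws. Place the two domains on distant parallel lines. Let $\mathcal B(x)$ be the unit ball around $x$, and let $R_{\mathcal B,w}(F)$ be the $\mathcal P_w$-mass of points $x$ such that $F$ is not constant on $\mathcal B(x)$. The neighborhood $\mathcal N(S)$ is then the $2$-enlargement of $S$. Let $F^*$ be the threshold $0$.

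Theorem 5 of [14] assumes that $\mathcal P_w(\mathcal N(S))\ge c(\mathcal P_w(S))\,\mathcal P_w(S)$ for a non-increasing function $c$, and that $\gamma=c(\mathrm{Err}_w(F_{\rm pl})+\mathrm{Err}_w(F^*))>3$. It concludes that the minimizer $\hat F$ of the one-shot objective satisfies
$$\mathrm{Err}_w(\hat F)\le\tfrac2{\gamma-1}\mathrm{Err}_w(F_{\rm pl})+\tfrac{\gamma+1}{\gamma-1}\mathrm{Err}_w(F^*)+\tfrac{4\gamma}{\gamma-1}R_{\mathcal B,w}(F^*).$$

Here $\mathcal P_w$ is a uniform mixture of four Gaussians. A set of $\mathcal P_w$-mass $p$ has mass at least $p$ under one of them. By the Gaussian isoperimetric inequality [2], its $2$-enlargement has mass at least $\Phi(\Phi^{-1}(p)+2)$ under that component. We may therefore take
$$c(p)=\max\Big\{1,\ \frac{\Phi(\Phi^{-1}(p)+2)}{4p}\Big\}.$$
The numerator has derivative $e^{-2\Phi^{-1}(p)-2}$. So $c$ is non-increasing and tends to infinity as $p\to0$.

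Fix $\sigma$ and take $c_0(1)=2$ in Assumption 1. Then $\mathrm{Err}_w(F_{\rm pl})=\varepsilon_*^{1-o(1)}$ and $\gamma\to\infty$. Both $\mathrm{Err}_w(F^*)=\varepsilon_*$ and $R_{\mathcal B,w}(F^*)\le\Phi(1-\mu)$ are $o(\mathrm{Err}_w(F_{\rm pl}))$, as [14, Assumption 1] requires. Hence $\mathcal E(\hat F)\le2\,\mathrm{Err}_w(\hat F)\le\varepsilon_*^{1-o(1)}$.
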